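# Limits to the identification of nonoptimal actions in undiscounted Markov decision problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Federgruen, Schweitzer and Tijms used a contraction property to identify nonoptimal actions in unichained undiscounted Markov decision problems, and left the multichain case open. We study that case for communicating problems. An action is called nonoptimal if it attains the maximum in the optimality equation for none of its solutions.

Let $r$ be the radius of the solution set in the span norm. A polynomial-time test identifies every action that misses the maximum by more than $r$ at all solutions. Unless P = NP, the threshold $r$ cannot be lowered to $(1-\varepsilon)r$ for any $\varepsilon>0$. For bounds that enclose the solution set by a linear or semidefinite program of polynomial size, the same threshold is optimal without any complexity assumption. Exact identification is coNP-complete even when every policy has at most two subchains.

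Finally, we consider the contraction factor needed by the unichain test. It is NP-hard to distinguish value-iteration operators that multiply distances by at most $\varepsilon$ in two steps from those that contract in no number of steps.

KEY WORDS & PHRASES: *optimality equation, multichain problems, elimination of actions, bounds on relative values, contraction factor, hardness of approximation.*

## 1. INTRODUCTION AND SUMMARY

Consider an undiscounted Markov decision problem (MDP) on a set $\Omega$ of $N$ states. In state $i$, an action $k$ from the finite set $K(i)$ earns $q_i^k$ and leads to state $j$ with probability $P_{ij}^k$. The value-iteration operator is

$$Qx_i=\max_{k\in K(i)}\Big\{q_i^k+\sum_jP_{ij}^kx_j\Big\},\tag{1.1}$$

and distances are measured by $\|x\|_d=x_{\max}-x_{\min}$.

FEDERGRUEN, SCHWEITZER & TIJMS [6] gave conditions under which $\|Q^Jx-Q^Jy\|_d\le(1-\rho)\|x-y\|_d$ for some $J$ and $\rho>0$. They showed that the data-transformation of SCHWEITZER [13] gives this property to every unichained problem. The optimality equation

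$$Qv=v+g^*\mathbf 1\tag{1.2}$$

then has a single solution up to an additive constant. They bounded this solution and deduced a test in the manner of MACQUEEN [11]. Action $k$ cannot attain the maximum in (1.2) if, for some $x$,

$$q_i^k+\sum_jP_{ij}^kx_j-x_i<(Q^Jx-Q^{J-1}x)_{\min}-\rho^{-1}\|Q^Jx-x\|_d.\tag{1.3}$$

Their paper ends with two difficulties. The test requires a lower bound on $\rho$, and the available bounds may be very weak. For multichain problems, they had the provisional elimination of HASTINGS [8] but no way to identify nonoptimal actions. We show that both difficulties are inherent, in the senses made precise below.

An MDP is *communicating* if every state can reach every other one under some policy. Its maximal gain $g^*$ is then a scalar, and the set $V$ of solutions of (1.2) is nonempty and compact modulo constants. Policies may have several subchains, and different solutions may select different actions.

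**EXAMPLE 1.** In states 1 and 2, one may stay with reward 0, or move to any other state with reward $-1$. In state 3, one may move to state 1 or to state 2 with reward 0, or toss a fair coin between them with reward $1/4$. Here $g^*=0$, and up to constants

$$V=\{(0,\lambda,\max\{0,\lambda,\tfrac14+\tfrac\lambda2\}):-1\le\lambda\le1\}.$$

The coin misses the maximum at both ends of this curve. At $\lambda=0$ it is the only maximizing action.

We therefore define the *shortfall* and the *margin* of an action by

$$\Delta_i^k(x)=Qx_i-q_i^k-\sum_jP_{ij}^kx_j,\qquad \gamma_i^k=\min_{v\in V}\Delta_i^k(v),\tag{1.4}$$

and call the action *nonoptimal* if $\gamma_i^k>0$. When the solution is unique, this is the notion of [6]. Theorem 3 justifies the extension: these are exactly the actions that transformed value iteration abandons from every starting vector, and exactly those that are nonoptimal in all nearby unichained problems. The *radius* of the problem is

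$$r=\min_{v^\circ\in V}\max_{v\in V}\|v-v^\circ\|_d.\tag{1.5}$$

The problems treated in [6] have $r=0$. Our results are as follows, with $0<\varepsilon<1$ fixed.

1. For communicating problems, a polynomial-time test identifies all actions with $\gamma_i^k>r$. It is NP-hard to distinguish $\gamma_i^k=0$ from $\gamma_i^k>(1-\varepsilon)r$ (theorems 4 and 5).
2. A ball around $V$ bounds the difference between any two averages of relative values to within $r$. On suitable problems, no enclosure of $V$ by a linear or semidefinite program of polynomial size achieves $(1-\varepsilon)r$. This result is unconditional (theorem 6).
3. Deciding whether an action is nonoptimal is coNP-complete, even with at most two actions per state and two subchains per policy (theorem 7). With one subchain per policy it takes polynomial time.
4. It is NP-hard to distinguish a 2-step contraction with $\rho\ge1-\varepsilon$ from an operator that is a $J$-step contraction for no $J$. A corresponding gap holds for transformed unichained problems (theorem 8 and corollary 9).

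The hardness in items 1 and 3 concerns all solutions together. Linear programming still finds one solution, and the actions it selects, in polynomial time.

The structure of $V$ was determined by SCHWEITZER & FEDERGRUEN [15]; see also AKIAN & GAUBERT [1]. Our positive test is a short consequence of that theory, and our main contribution is the lower bounds. ZUREK & CHEN [17] recently bounded the distance to the *nearest* solution by a multiple of $\|Qx-x\|_d$ in weakly communicating problems. As example 1 shows, the nearest solution does not determine the margin.

The closest hardness theorem we know is that of TSITSIKLIS [16], who proved that detecting a multichain policy is NP-hard. Item 4 shows that this remains so when the alternative is that all sequences of policies mix almost completely in two steps. DISSER & SKUTELLA [5] and BALAJI et al. [3] proved hardness for the choices made during a run of the simplex method and of value iteration, respectively. Items 1–3 concern the solutions of the optimality equation itself.

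Section 2 contains the preliminaries. Section 3 proves items 1–3, and section 4 proves item 4.

## 2. NOTATION AND PRELIMINARIES

In statements about algorithms, the data are rational and written in binary. A *subchain* is a recurrent class, and a problem is *unichained* if every pure policy has one subchain. A test is *valid* if every action it declares nonoptimal has positive margin.

For a probability vector $p$, write $px=\sum_jp_jx_j$. Total variation distance is denoted by $\mathrm{TV}$, so that $|px-p'x|\le \mathrm{TV}(p,p')\|x\|_d$. In particular,

$$|\Delta_i^k(x)-\Delta_i^k(y)|\le\|x-y\|_d.\tag{2.1}$$

For an MDP, the data-transformation with parameter $0<\tau\le1$ gives the operator

$$\hat Qx_i=(1-\tau)x_i+\max_k\Big\{q_i^k+\tau\sum_jP_{ij}^kx_j\Big\}.\tag{2.2}$$

Its maximizing actions at $x$ are those of $Q$ at $\tau x$. If the problem is communicating and $\tau<1$, then for every $x$ the sequence $\hat Q^nx-ng^*\mathbf 1$ converges to $v/\tau$ for some $v\in V$ (cf. [14] and section 4 of [6]).

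For a communicating problem, let $V^+=\{x:Qx\le x+g^*\mathbf 1\}$. This polyhedron has one inequality per action. Let $\Gamma$ be the set of states $i$ with $\sum_k\xi_{ik}>0$ for some solution of

$$\xi\ge0,\qquad\sum_{i,k}\xi_{ik}=1,\qquad\sum_k\xi_{jk}=\sum_{i,k}\xi_{ik}P_{ij}^k\quad(j\in\Omega),\qquad\sum_{i,k}\xi_{ik}q_i^k=g^*.\tag{2.3}$$

Both $g^*$ and $\Gamma$ can be computed by linear programming. The following facts belong to the theory in [15] and [1]; we include a proof.

**LEMMA 1.** *Let the problem be communicating.*

(a) *$V^+$ is bounded modulo constants.*

(b) *If $v\in V$ and $x\in V^+$, then $v-x$ attains its maximum on $\Gamma$.*

(c) *Each $x\in V^+$ agrees on $\Gamma$ with exactly one $v\in V$. This $v$ is the least element of $V^+$ that agrees with $x$ on $\Gamma$.*

PROOF. (a) Normalize $x_{\min}=0$. Since $|g^*|\le\max|q|$, we have

$$x_j\le(x_i+2\max|q|)/P_{ij}^k\qquad\text{whenever }P_{ij}^k>0.\tag{2.4}$$

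Apply this along paths from a state where $x$ vanishes.

(b) Let the pure policy $f$ attain the maxima at $v$, and let $P(f)$ be its transition matrix. Then $v-x\le P(f)(v-x)$. The states where $v-x$ is maximal therefore form a closed set for $P(f)$, and this set contains a subchain. The stationary distribution of that subchain gives a solution of (2.3).

(c) For any element of $V^+$, the slacks in its defining inequalities sum to zero when weighted by a solution of (2.3). Thus $Qx=x+g^*\mathbf 1$ on $\Gamma$ for all $x\in V^+$.

It follows that $Q^nx-ng^*\mathbf 1$ stays in $V^+$, is nonincreasing, and does not change on $\Gamma$. It is bounded below by any solution lying below $x$, so it converges to some $v\in V$. Minimality and uniqueness follow from (b). □

Several constructions below start from a *label cover* instance. This consists of a bipartite graph with sides $U,W$ and no isolated vertices, a probability vector $\omega$ on $U$, finite label sets $A,B$, and a map $\pi_e:A\to B$ for each edge $e$. A random edge is obtained by drawing $u$ from $\omega$ and then choosing an edge at $u$ uniformly.

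Labelings $a:U\to A$ and $b:W\to B$ *satisfy* $e=(u,w)$ if $\pi_e(a(u))=b(w)$. The *value* of the instance is the largest probability, over all labelings, that the random edge is satisfied. We use three known results.

**(LC)** (ARORA et al. [2], RAZ [12].) For every $\delta>0$ there are fixed $A,B$ for which it is NP-hard to distinguish value 1 from value at most $\delta$. Here $\omega$ may be taken strictly positive.

**(PR)** (RAZ [12].) Fix the label sets, $\eta>0$ and $\delta>0$. There is an integer $t$ such that the $t$-fold product of any instance of value at most $1-\eta$ has value at most $\delta$.

For the third result, a *relaxation* of MAX-3SAT on $n$ variables is a convex set, independent of the formula, that contains a point for every truth assignment. Each formula has a linear objective which equals the fraction of satisfied clauses at these points. The *ratio* of the relaxation is the largest quotient of the relaxed optimum by the true optimum. Clauses have three distinct variables.

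**(RX)** (KOTHARI, MEKA & RAGHAVENDRA [9]; LEE, RAGHAVENDRA & STEURER [10].) Fix $\kappa<8/7$. There is $c>0$ such that relaxations of ratio at most $\kappa$ cannot be given, for all large $n$, by linear programs with at most $2^{n^c}$ inequalities. Nor can they be given by semidefinite programs of size polynomial in $n$.

We turn labels into transition probabilities by means of a partition system, as in FEIGE [7]. Fix an integer $m\ge2$, and put

$$Z=\{0,\dots,m-1\}^B,\qquad Y=W\times Z.$$

Define the following laws on $Y$.

- Under $\mu$, the vertex $w$ is the endpoint of a random edge, and $z$ is independent and uniform.
- Under $\nu_{u,a,\sigma}$, an edge $e=(u,w)$ is chosen uniformly at $u$, and $z$ is uniform subject to $z_{\pi_e(a)}=\sigma$.

**LEMMA 2.** *Suppose the instance has value at most $\delta$. For any maps $a:U\to A$ and $\sigma:U\to\{0,\dots,m-1\}$, the law $\nu=\sum_u\omega(u)\nu_{u,a(u),\sigma(u)}$ satisfies*

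$$\mathrm{TV}(\nu,\mu)\le\tfrac12\sqrt{m\delta}.$$

PROOF. Given that the random edge $e=(u,w)$ ends at $w$, let $p_w(b,s)$ be the probability that $\pi_e(a(u))=b$ and $\sigma(u)=s$. Put $p_w(b)=\sum_sp_w(b,s)$. The density of $\nu$ with respect to $\mu$ is

$$D(w,z)=\sum_{b\in B}m\,p_w(b,z_b).$$

For fixed $w$ and uniform $z$, the summands are independent. The summand indexed by $b$ has mean $p_w(b)$ and second moment $m\sum_sp_w(b,s)^2\le m\,p_w(b)^2$. Hence

$$\mathbb E_\mu(D-1)^2\le m\,\mathbb E_w\sum_bp_w(b)^2\le m\,\mathbb E_w\max_bp_w(b)\le m\delta.$$

The last inequality holds because a maximizing $b$ for each $w$ is a labeling of $W$. Now apply the Cauchy–Schwarz inequality to $\mathrm{TV}(\nu,\mu)=\frac12\mathbb E_\mu|D-1|$. □

## 3. A TEST FOR COMMUNICATING PROBLEMS, AND THE OPTIMALITY OF ITS THRESHOLD

We first relate the margin to value iteration and to the unichain theory.

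**THEOREM 3.** *Consider a communicating problem and an action $k\in K(i)$. Fix $0<\tau<1$. The following are equivalent.*

(1) *$\gamma_i^k>0$.*

(2) *From every starting vector, $k$ is a maximizing action at only finitely many stages of the iteration of $\hat Q$.*

(3) *The action is nonoptimal in every unichained problem whose rewards and transition probabilities are sufficiently close to the given ones.*

PROOF. (1) implies (2) by (2.1) and the convergence stated after (2.2).

Suppose (1) fails, so that $\Delta_i^k(v)=0$ for some $v\in V$. Starting at $v/\tau$ shows that (2) fails. Next, for small $\theta>0$, put

$$\bar P_{hj}^l=(1-\theta)P_{hj}^l+\theta/N,\qquad \bar q_h^l=q_h^l+\sum_j(P_{hj}^l-\bar P_{hj}^l)v_j.$$

This problem is unichained, and each expression in braces in (1.1) keeps its value at $v$. Thus $v$ solves the new optimality equation and $k$ attains the maximum. Letting $\theta\to0$ shows that (3) fails.

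Finally, suppose (3) fails. Take unichained problems converging to the given one, with solutions $(g_n,v_n)$ at which $k$ is maximizing and $(v_n)_{\min}=0$. The $g_n$ are bounded. So are the $v_n$, by (2.4) applied along transitions that are positive in the limit problem. Any limit point solves (1.2) and has zero shortfall for $k$. □

Consequently, a test that is valid for unichained problems, and is a strict inequality between continuous functions of the data, can discard only actions of positive margin in a communicating problem.

**THEOREM 4.** *Consider communicating problems.*

(a) *The radius $r$, and a centre $v^\circ$ attaining (1.5), can be computed in polynomial time. The test*

$$\Delta_i^k(v^\circ)>r\tag{3.1}$$

*is valid and identifies every action with $\gamma_i^k>r$.*

(b) *Call $i,j\in\Gamma$ equivalent if $v_i-v_j$ is constant on $V$, and let $n^*$ be the number of classes. For $0<\varepsilon<1$, a valid test identifies every action with $\gamma_i^k>\varepsilon r$ in time $\lceil4/\varepsilon\rceil^{n^*-1}$ times a polynomial in the input length and $\log(1/\varepsilon)$.*

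PROOF. (a) For $i,j\in\Gamma$, compute $c_{ij}=\max\{x_i-x_j:x\in V^+\}$. By lemma 1, this is finite and is also the maximum over $V$. By lemma 1(b), a difference of two solutions attains both its extremes on $\Gamma$. Hence, for $x\in V$,

$$\max_{v\in V}\|v-x\|_d=\max_{i,j\in\Gamma}(c_{ij}-x_i+x_j).$$

Minimizing the right side over $V^+$ is a linear program. By lemma 1(c), its value is $r$, and one more linear program turns a minimizer into a centre.

By (2.1), $\Delta_i^k(v^\circ)-r\le\gamma_i^k\le\Delta_i^k(v^\circ)$. This proves both assertions about the test.

(b) We may assume $r>0$. Two states of $\Gamma$ are equivalent exactly when $c_{ij}+c_{ji}=0$. Choose one representative of each class, and normalize solutions to agree with $v^\circ$ at the first. The values of $v-v^\circ$ at the other representatives lie in $[-r,r]^{n^*-1}$.

Divide this cube into $\lceil4/\varepsilon\rceil^{n^*-1}$ cells of side at most $\varepsilon r/2$. By lemma 1(c), linear programming finds a solution in every cell that contains one. By lemma 1(b), two solutions in one cell are at distance at most $\varepsilon r$. Declare $k$ nonoptimal if its shortfall exceeds $\varepsilon r$ at all the solutions found, and apply (2.1). □

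The test (3.1) uses nothing about $V$ except a ball containing it. The next two theorems show that its threshold is nevertheless the best possible.

Given a label cover instance and $m$, define an MDP $\mathcal M$ on $Y\cup U\cup\{h\}$ as follows.

| state | action | reward |
|---|---|---|
| $(w,z)\in Y$ | stay | $0$ |
| $(w,z)\in Y$ | move to $h$ | $-1$ |
| $u\in U$ | choose $a\in A$ and move according to $\nu_{u,a,0}$ | $0$ |
| $h$ | move to any chosen state of $Y\cup U$ | $0$ |

This problem is communicating. For $y\in\mathbb R^Y$, define $v(y)$ by

$$v(y)=y\ \text{ on }Y,\qquad v(y)_u=\max_a\nu_{u,a,0}\,y,\qquad v(y)_h=y_{\max}.$$

These formulas are equivalent to $Qv=v$ on $U\cup\{h\}$. On $Y$, the equation says that $y\ge(y_{\max}-1)\mathbf 1$. Thus $g^*=0$ and

$$V=\{v(y):\|y\|_d\le1\}.\tag{3.2}$$

The map $y\mapsto v(y)$ is monotone, commutes with adding constants, and extends $y$. It therefore preserves $\|\cdot\|_d$-distances. So $V$ is isometric to a unit ball, and $r=1$.

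Regard $\omega$ and $\mu$ as probability vectors on the states. Choosing a maximizing label at each $u$ and applying lemma 2 gives

$$|\omega v-\mu v|\le\frac1{2m}\quad\text{for all }v\in V,\qquad\text{if the value is at most }m^{-3}.\tag{3.3}$$

For a labeling $b$ of $W$, let $y^b$ be the indicator of $\{(w,z):z_{b(w)}=0\}$. For each $w$, its average over $z$ is $1/m$. Moreover,

$$v(y^b)_u=1\qquad\text{if some label of }u\text{, together with }b\text{, satisfies all edges at }u.\tag{3.4}$$

**THEOREM 5.** (Optimality among polynomial-time tests.) *Fix $0<\varepsilon<1$. Given a communicating problem with $r=1$ and an action $k\in K(s)$, it is NP-hard to distinguish between the following cases.*

(1) *$k$ is the only maximizing action in state $s$ for some $v\in V$.*

(2) *$\gamma_s^k>1-\varepsilon$.*

*Hence, unless* P = NP, *no valid polynomial-time test identifies all actions with margin greater than $(1-\varepsilon)r$.*

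PROOF. Take $m>3/\varepsilon$ and an instance from (LC) with $\delta=m^{-3}$. Add to $\mathcal M$ a state $s$ with two actions. Action $k$ earns 0 and moves according to $\omega$. The other action earns $1-2/m$ and moves according to $\mu$. Also allow $h$ to move to $s$ with reward $-1$. The enlarged problem is communicating and has polynomial size.

Its equation at $s$ is

$$v_s=\max\{\omega v,\ 1-2/m+\mu v\}\le y_{\max}+1.$$

The new action at $h$ therefore leaves $v_h$ unchanged. Also, $v_s$ is monotone in $y$ and commutes with adding constants. So (3.2) and $r=1$ continue to hold.

If the instance has value 1, take a satisfying labeling $b$. By (3.4), the two actions in $s$ yield $1$ and $1-1/m$ at $v(y^b)$. This is case (1).

If the value is at most $\delta$, then (3.3) gives $\Delta_s^k(v)\ge1-2/m-1/(2m)>1-\varepsilon$ for every $v\in V$. This is case (2). □

Tests such as (1.3) and (3.1) first enclose the solutions in a convex set $E$, and then compare actions on $E$. Comparing actions with transition laws $p$ and $p'$ requires a bound on $pv-p'v$. We say that $E\supseteq V$ has *error at most* $\beta$ if

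$$\sup_{x\in E}(px-p'x)\le\max_{v\in V}(pv-p'v)+\beta\quad\text{for all probability vectors }p,p'.\tag{3.5}$$

The ball $\{x:\|x-v^\circ\|_d\le r\}$ has error at most $r$ and is described by $N(N-1)$ inequalities. In the next theorem, descriptions may use auxiliary variables and arbitrary real coefficients, and the time needed to find them is unrestricted.

**THEOREM 6.** (Optimality among enclosures.) *For every $0<\varepsilon<1$ there are $c>0$ and communicating problems $\mathcal M_n$, with radius 1 and $N_n\to\infty$ states, having the following property. Let $E_n$ be any convex enclosures of their solution sets with error at most $1-\varepsilon$. Then:*

(a) *for infinitely many $n$, every linear program describing $E_n$ has at least $2^{N_n^c}$ inequalities;*

(b) *the $E_n$ have no semidefinite descriptions of size polynomial in $N_n$.*

PROOF. Take $m>3/\varepsilon$. A 3-SAT formula gives a label cover instance in which each clause is joined to its three variables. A clause is labeled by one of its seven satisfying assignments, a variable by a truth value, and $\pi_e$ is restriction.

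If at most $9/10$ of the clauses can be satisfied together, this instance has value at most $1-1/30$. By (PR), we may fix $t$ so that its $t$-fold product then has value at most $m^{-3}$.

Let $U$ consist of *all* $t$-tuples of clauses on $n$ variables, and $W$ of all $t$-tuples of variables, with the edges and labels of the product. Let $\mathcal M_n$ be the corresponding problem $\mathcal M$. It has $O(n^{3t})$ states and does not depend on any formula. A formula $\Phi$ enters only through the law $\omega_\Phi$ of $t$ independent clauses of $\Phi$, and the associated law $\mu_\Phi$.

We build a relaxation of MAX-3SAT from $E_n$. Its variables are $x\in E_n$ and one number $s_C\in[0,1]$ for every possible clause $C$. Impose

$$x_u\ge1-\sum_{j=1}^t(1-s_{C_j})\quad\text{for }u=(C_1,\dots,C_t),\qquad
\frac1{|Z|}\sum_zx_{(w,z)}=\frac1m\quad\text{for }w\in W.\tag{3.6}$$

The objective for $\Phi$ is the average $\bar s$ of $s_C$ over its clauses.

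A truth assignment defines a labeling $b$ of $W$. Take $x=v(y^b)$, and let $s_C$ be the truth value of $C$. This point is feasible: $x_u=1$ by (3.4) if all clauses of $u$ are satisfied, and otherwise the constraint follows from $x_u\ge0$. We thus have a relaxation.

Suppose $\Phi$ has optimum at most $9/10$. By (3.6), (3.5) and (3.3), every feasible point satisfies

$$1-t(1-\bar s)-\frac1m\le\omega_\Phi x-\mu_\Phi x\le\frac1{2m}+1-\varepsilon.$$

Hence $\bar s\le1-\varepsilon/(2t)$. For every formula, the true optimum is at least $7/8$ and the relaxed optimum is at most 1. The ratio is therefore at most

$$\max\Big\{\frac{10}9,\ \frac87\Big(1-\frac\varepsilon{2t}\Big)\Big\}<\frac87.$$

Only $O(N_n)$ linear constraints were added to the description of $E_n$. Since $N_n=O(n^{3t})$, both assertions follow from (RX). □

**REMARK 1.** Transferring lower bounds from one relaxation to another follows BRAUN, POKUTTA & ZINK [4]. Note the contrast in theorem 6: by lemma 1(c), the restriction of $V$ to $\Gamma$ has a small linear description. The difficulty lies entirely in the relative values of the states outside $\Gamma$.

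The preceding problems have many subchains. By theorem 4(b), a polynomial-time test achieves any fixed threshold $\varepsilon r$ when $n^*$ is bounded. Exact identification, however, is hard as soon as a second subchain is allowed.

**THEOREM 7.** (Two subchains.) *Deciding whether an action of a communicating problem is nonoptimal is coNP-complete. This remains true if every state has at most two actions, all rewards lie in $\{-2,0,1\}$, and every policy is aperiodic with at most two subchains.*

PROOF. We have $\gamma_i^k=0$ exactly when some pure policy $f$ using $k$ in state $i$ makes the linear system

$$x\in V^+,\qquad x+g^*\mathbf 1=q(f)+P(f)x$$

feasible, where $q(f)$ is the reward vector of $f$. This proves membership in coNP.

For hardness, take a 3-SAT formula on $n$ variables. For real $\lambda$, define

$$t_1=\lambda,\qquad t_{j+1}=3|t_j|-2.$$

Give the $j$-th variable the score $t_j$, and its negation the score $-t_j$. Let $\varphi(\lambda)$ be the minimum, over clauses, of the largest score in the clause. Put $\psi=6\varphi-1$.

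If the formula is unsatisfiable, declaring variable $j$ true exactly when $t_j>0$ leaves a clause with no positive score. Thus $\psi\le-1$ on all of $\mathbb R$.

If it is satisfiable, encode a satisfying assignment by signs $\sigma_j$. Set $t_n=\sigma_n$ and, working backwards, $t_j=\sigma_j(t_{j+1}+2)/3$. The recursion above then holds, and $\sigma_jt_j\in[1/3,1]$ for all $j$. Thus $\psi(\lambda)\ge1$ for some $\lambda\in[-1,1]$.

We now build $\psi$ into an optimality equation. Begin with two states $o,o'$. In each, one may stay with reward 0, or move with reward $-2$ to a uniformly random state of the finished problem. Add a state $e$ that moves to $o$ with reward 1. Every later state has zero rewards and refers to two earlier states $a,b$. It is of one of two kinds:

- $\operatorname{av}(a,b)$ moves to $a$ or $b$ with probability $1/2$ each;
- $\operatorname{mx}(a,b)$ offers a choice between moving to $a$ and moving to $b$.

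Set $v_o=0$ and $v_{o'}=\lambda$. The equations $Qv=v$ at the other states determine a vector $v(\lambda)$. Say that $(a,b)$ *represents* a function $F$ *at level* $\ell$ if

$$v_a(\lambda)-v_b(\lambda)=2^{-\ell}F(\lambda)\qquad\text{for all real }\lambda.$$

The pairs $(o',o)$ and $(e,o)$ represent $\lambda$ and $1$ at level 0. If $(a,b)$ and $(a',b')$ represent $F$ and $G$ at level $\ell$, we obtain the following representations.

| pair | function | level |
|---|---|---|
| $(b,a)$ | $-F$ | $\ell$ |
| $(\operatorname{mx}(a,b),b)$ | $\max(F,0)$ | $\ell$ |
| $(\operatorname{av}(a,b),b)$ | $F$ | $\ell+1$ |
| $(\operatorname{av}(a,a'),\operatorname{av}(b,b'))$ | $F+G$ | $\ell+1$ |

The function $\psi$ is computed from $\lambda$ and 1 by $L$ additions, negations and positive parts, where $L$ is linear in the size of the formula. The third row lets us equalize levels before each addition. No level exceeds $L$, so $O(L^2)$ states give a pair $(a,b)$ representing $\psi$ at some level $\ell$. Add a last state $s=\operatorname{mx}(a,b)$, and let $k$ be its move to $a$.

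Under every policy, each state leads to $o$ or $o'$. These two states have positive self-transition probabilities under both actions. Thus every policy is aperiodic and has at most two subchains. The uniform moves make the problem communicating.

For $|\lambda|\le1$, all components of $v(\lambda)$ lie in $[-1,1]$. Staying is then maximizing at $o$ and $o'$, so $Qv(\lambda)=v(\lambda)$ and $g^*=0$. Conversely, every solution equals $v(\lambda)$ up to a constant, for some real $\lambda$. Finally,

$$\Delta_s^k(v(\lambda))=2^{-\ell}\max\{-\psi(\lambda),0\}.$$

Hence $k$ is nonoptimal exactly when the formula is unsatisfiable. □

**REMARK 2.** Reading bits with a tent map is a standard device, as is writing a piecewise linear function as a difference of convex functions. A related simulation of arithmetic programs by MDPs appears in [3], and [5] also searches through exponentially many cases along a single path. In theorem 7 that path is the solution set itself.

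## 4. ON COMPUTING THE CONTRACTION FACTOR REQUIRED BY THE UNICHAIN TEST

We return to (1.3). The best $J$-step contraction factor is

$$\rho_J=1-\sup_{\|x-y\|_d>0}\frac{\|Q^Jx-Q^Jy\|_d}{\|x-y\|_d}.$$

The scrambling coefficient of [6] is

$$\alpha_J=\min\sum_j\min\{[P(f_1)\cdots P(f_J)]_{ij},\ [P(h_1)\cdots P(h_J)]_{i'j}\},$$

where the outer minimum is over $i\ne i'$ and two sequences of pure policies. Theorem 5 of [6] and its proof give $\rho_J\ge\alpha_J$.

The coefficient $\alpha_1$ is found by comparing pairs of actions. It gives the elementary bound $\rho_J\ge1-(1-\alpha_1)^J$. We construct problems in which this bound is either exact or very far from the truth, and in which it is NP-hard to tell which.

Fix a rational $0<\varepsilon<1$, and put $m=3$, $\eta=\varepsilon/4$ and $\delta=\varepsilon^2/12$. Take an instance from (LC). By adding unused labels, we may assume $|B|\ge2$. The state space is $U\times Y$, all rewards are zero, and every state has the action set $A\times B$.

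From $(u,w,z)$, action $(a,b)$ leads to $(u',w',z')$ as follows. The vertex $u'$ is drawn from $\omega$, independently of everything else. For the other coordinates:

- with probability $1-\eta$, draw $(w',z')$ from $\nu_{u,a,\sigma}$, where $\sigma=\min(z_b,1)$;
- with probability $\eta$, put $w'=w$ and draw $z'$ uniformly subject to $z'_b=z_b$.

For $0\le\theta<1$, let $\mathcal N_\theta$ be the problem that follows this rule with probability $1-\theta$, and otherwise draws the next state from $\omega\otimes\mu$. If $\theta>0$, all its transition probabilities are positive, so it is unichained.

**THEOREM 8.** *Apply the transformation (2.2) to $\mathcal N_\theta$, with $0<\tau\le1$. For every $J\ge1$, the transformed problem has the following properties.*

(a) *If the label cover instance has value at most $\delta$, then*

$$\rho_J\ge\alpha_J\ge(1-\varepsilon)\Pr\{\operatorname{Bin}(J,\tau)\ge2\}.$$

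(b) *If it has value 1, then $\rho_J=1-(1-\tau\theta)^J$. In this case $\mathcal N_0$ has a multichain policy.*

PROOF. (a) After one step of $\mathcal N_\theta$, from any initial law, the coordinate $u$ has law $\omega$ and is independent of $(w,z)$. Given $(w,z)$, any pure policy used at the next step makes $a$ and $\sigma$ functions of $u$. By lemma 2, the law after that step is within total variation distance

$$\eta+\tfrac12\sqrt{3\delta}=\varepsilon/2$$

of $\omega\otimes\mu$. Hence any two rows $p,p'$ of products of at least two transition matrices satisfy $\sum_j\min(p_j,p'_j)\ge1-\varepsilon$.

The transformed matrices are $(1-\tau)I+\tau P(f)$. Expand both products in the definition of $\alpha_J$, and pair corresponding terms. Those with at least two factors $P(f)$ have total weight $\Pr\{\operatorname{Bin}(J,\tau)\ge2\}$. This proves (a).

(b) First let $\theta=0$. Fix satisfying labelings $a^*,b^*$, and give state $(u,w,z)$ the *colour* $z_{b^*(w)}\in\{0,1,2\}$. In a state of colour 0 or 1, the action $(a^*(u),b^*(w))$ preserves the colour. A policy using these actions has two disjoint closed sets, and is therefore multichain.

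Let $p(u,a)$ be the fraction of edges $e=(u,w')$ at $u$ with $\pi_e(a)=b^*(w')$. Since $\sigma\ne2$, the probability that action $(a,b)$ leads to colour 2 is

$$\frac{(1-\eta)(1-p(u,a))}3+
\begin{cases}
\eta/3,&b\ne b^*(w),\\
\eta,&b=b^*(w)\text{ and the present colour is }2,\\
0,&\text{otherwise.}
\end{cases}\tag{4.1}$$

Its minimum over actions is 0 at colours 0 and 1, and $\eta/3$ at colour 2. At colour 0, an action for which (4.1) vanishes has $p(u,a)=1$ and $b=b^*(w)$. Such an action leads to colour 0 with certainty. Let $\beta$ be the least positive value of (4.1) over all states and actions.

Let $x$ be the indicator of colours 0 and 1. By induction, $\hat Q^nx$ equals 1 on these colours and $1-d_n$ on colour 2, where

$$d_n=(1-\tau+\tau\eta/3)^n>0.$$

Put $\zeta=\beta d_J$, and obtain $y$ from $x$ by adding $\zeta$ on colour 1. By monotonicity,

$$\hat Q^nx\le\hat Q^ny\le\hat Q^nx+\zeta\mathbf 1.\tag{4.2}$$

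We claim that, for $n\le J$, the vector $\hat Q^ny$ equals 1 on colour 0 and $1+\zeta$ on colour 1. This holds for $n=0$; suppose it holds for some $n<J$.

At colour 1, a colour-preserving action yields $1+\zeta$, which is maximal by (4.2). At colour 0, the actions for which (4.1) vanishes yield 1. Every other action yields at most $1+\zeta-\beta d_n\le1$. This proves the claim.

Consequently,

$$\|\hat Q^Jy-\hat Q^Jx\|_d=\zeta=\|y-x\|_d,$$

so $\rho_J=0$ for every $\tau$.

For general $\theta$, write $\hat Q_{\theta,\tau}$ for the transformed operator. Up to a multiple of $\mathbf 1$,

$$\hat Q_{\theta,\tau}\,x=(1-\tau\theta)\,\hat Q_{0,\tau'}\,x,\qquad \tau'=\frac{\tau(1-\theta)}{1-\tau\theta}\in(0,1].$$

These operators are positively homogeneous, since the rewards vanish. The Lipschitz constant of $\hat Q_{\theta,\tau}^J$ is therefore $(1-\tau\theta)^J$ times that of $\hat Q_{0,\tau'}^J$, which we have shown to be 1. □

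**COROLLARY 9.** *Fix $0<\varepsilon<1$. Each of the following distinctions is NP-hard, even with zero rewards and a number of actions per state depending only on $\varepsilon$.*

(a) *Either $\rho_2\ge\alpha_2\ge1-\varepsilon$, or the problem is multichain and $\rho_J=0$ for all $J$.*

(b) *For a problem with all transition probabilities positive, transformed with $\tau=1/2$: either $\rho_N\ge1-\varepsilon$, or $\rho_N\le2^{-N}$.*

PROOF. The construction has polynomial size. For (a), take $\theta=0$ and $\tau=1$.

For (b), perform the construction with a rational parameter at most $\varepsilon/2$, and take $\theta=2^{-N}/N$. By adding unused labels, we may assume $(N+1)2^{-N}\le\varepsilon/2$. Theorem 8 then gives $\rho_N\ge(1-\varepsilon/2)^2\ge1-\varepsilon$ in the first case, and $\rho_N\le N\theta=2^{-N}$ in the second. □

Part (b) concerns the $N$-step factor used in corollary 7 of [6]. Unless P = NP, every polynomial-time procedure for bounding that factor from below must return at most $2^{-N}$ on some problems whose true factor is at least $1-\varepsilon$.

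**REMARK 3.** Take $\varepsilon\le1/4$ in part (a). In the first case, every stationary policy, randomized or not, is within total variation distance $1/4$ of its stationary law after two steps. This follows because its transition matrix is a mixture of those of pure policies. In the second case, some policy never mixes. It is thus NP-hard to distinguish a uniform mixing time of at most 2, in the sense used in [17], from an infinite one.
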